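\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Regular Splittings of Given Parallel Depth\\ for M-matrices in (block) Hessenberg Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study splittings $A=M-N$ of an invertible M-matrix in (block) lower Hessenberg form, where $N\ge0$ and $M$ is an invertible M-matrix whose systems can be solved in $d$ parallel rounds of substitution. For every $d$ we give an explicit splitting of this kind whose iteration matrix $P_d$ has the least possible spectral radius. This refines the comparison of the Gauss--Seidel, staircase and anti-Gauss--Seidel methods by Gemignani and Poloni to
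$\rho(P_{GS})\ge\rho(P_S)\ge\rho(P_2)\ge\dots\ge\rho(P_{p+1})=\rho(P_{AGS})$,
where $p$ is the lower (block) bandwidth. We prove sharp bounds on the gaps in this chain, and characterize the irreducible scalar sparsity patterns for which, for every $d$, the pattern of an optimal splitting can be chosen independently of the entries. For scalar Hessenberg matrices we also show that changing the splitting at every step, or using multisplittings, can improve on the asymptotic rate of anti-Gauss--Seidel, but by a factor of at most $15/8$.
\end{abstract}

\section{Introduction}

A Markov chain whose level can increase by at most one unit per transition leads to linear systems with an M-matrix in block lower Hessenberg form. Queueing models produce large and sparse systems of this type, for which Gauss--Seidel iterations are a natural choice. The order in which the unknowns are updated then affects both the number of sweeps and the number of updates that can run at the same time.

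Both effects have a long history. Varga~\cite{Vord,Vbook} compared orderings by Perron--Frobenius theory and proved optimality results for consistent orderings. Greenberg and Vanderbei~\cite{GV} interpreted Gauss--Seidel sweeps probabilistically and studied ordering heuristics and parallel variants. Adams and Jordan~\cite{AJ} showed that, for many grid stencils, a suitable multicolor ordering has the same asymptotic rate as the natural one. Parallel splittings that keep the Gauss--Seidel rate were given by Amodio and Mazzia~\cite{AM} for block tridiagonal matrices and by Lu~\cite{Lu}, with stair matrices, for consistently ordered ones. More recently, Novati, Tagliaferro and Zennaro~\cite{NTZ} introduced a partially ordered family of splittings that contains the Jacobi and Gauss--Seidel methods.

A splitting $A=M-N$ gives the iteration
\begin{equation}\label{iter}
x^{(k+1)}=Px^{(k)}+M^{-1}y,\qquad P=M^{-1}N,
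\end{equation}
for $Ax=y$. Our starting point is the theorem of Gemignani and Poloni~\cite[Theorem~3.1]{GP} that, for a (block) lower Hessenberg invertible M-matrix,
\begin{equation}\label{gp}
\rho(P_{GS})\ge\rho(P_S)\ge\rho(P_{AGS}),
\end{equation}
where the subscripts stand for Gauss--Seidel, staircase and anti-Gauss--Seidel. They also proved that AGS is the best regular splitting that can be solved by substitution~\cite[Theorem~4.1]{GP}. With $n$ blocks, however, an AGS sweep takes up to $n$ sequential rounds, whereas a staircase sweep takes two. The design of further parallel variants is left open in~\cite{GP}.

In this paper we find the best regular splitting of such a matrix for every number $d$ of rounds. Color the indices cyclically with $d$ colors, and update one color per round, in decreasing order of color. We prove that the resulting iteration matrix $P_d$ minimizes the spectral radius among all regular splittings that need at most $d$ rounds of substitution, and that
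\[
\rho(P_{GS})\ge\rho(P_S)\ge\rho(P_2)\ge\rho(P_3)\ge\dots\ge\rho(P_{p+1})=\rho(P_{AGS}),
\]
where $p\ge1$ is the lower block bandwidth (Theorem~\ref{main}). Thus $p+1$ rounds give the AGS rate, however large $n$ is, and for irreducible $A$ no smaller number does. The staircase splitting is in general not the best one with two rounds: its asymptotic iteration count can be $3/2$ times that of $P_2$. Moreover, one value of $d$ comes within a factor $2$ of both the least iteration count and the least total number of rounds (Corollary~\ref{both}).

The optimal pattern does not depend on the entries of $A$. We characterize the strongly connected graphs for which this happens for every $d$, and find that all of them have a block Hessenberg form (Theorem~\ref{converse}). We also prove an elementwise version of the optimality of $P_d$, valid after finitely many steps (Theorem~\ref{finite}).

Finally, we allow the splitting to change from step to step, a case not covered in~\cite{GP}. AGS is then no longer optimal, since a periodic sequence of Gauss--Seidel sweeps can be faster (Proposition~\ref{periodic}). For scalar Hessenberg M-matrices we prove that the gain in the rate $-\log\rho$ is at most a factor $15/8$, even with multisplittings (Theorem~\ref{nonstat}). We do not determine the best constant in this last result; we show that it is at least $3/2$.

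\section{Preliminaries}

Let $A=(A_{ij})$ be an invertible M-matrix with a fixed partition into $n\times n$ blocks, the diagonal ones being square. We call $A$ \emph{scalar} if all blocks are $1\times1$. The graph $G(A)$ has vertices $1,\dots,n$ and an edge $(i,j)$ whenever $i\ne j$ and $A_{ij}\neq0$. Cycles are directed and simple, and $|C|$ is the length of $C$. For a function $f$ on the edges and a walk $W$, we write $f(W)$ for the sum of $f$ along $W$.

As in~\cite{GP}, a splitting $A=M-N$ is \emph{regular} if $M$ is an invertible M-matrix and $N\ge0$. In this case $G(M)\subseteq G(A)$. The \emph{depth} of the splitting is the supremum of the number of vertices in a walk of $G(M)$. It is at most $d$ exactly when a system with $M$ can be solved by block substitution in $d$ rounds, each made of independent solves with diagonal blocks. The splittings of finite depth are the substitution splittings of~\cite{GP}. We measure speed by
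\[
\kappa(P)=-1/\log\rho(P),
\]
with $\kappa(P)=0$ if $\rho(P)=0$. This is the asymptotic number of iterations needed to reduce the error by a factor $e$.

Given a set $B$ of off-diagonal block positions, let $M_B$ be $A$ with these blocks replaced by zero, and put $N_B=M_B-A$ and $P_B=M_B^{-1}N_B$. Since $M_B\ge A$ is a Z-matrix, this splitting is regular. We call the edges in $B$ \emph{delayed} and denote the indicator function of $B$ by $b$. The following form of the classical comparison theorem~\cite{Vbook} lets us restrict attention to these splittings.

\begin{lemma}\label{reduce}
Let $(M,N)$ be a regular splitting with iteration matrix $P$, and let $B$ be the set of edges of $G(A)$ that are not in $G(M)$. Then $G(M_B)=G(M)$,
$P^kA^{-1}\ge P_B^kA^{-1}\ge0$ for all $k\ge0$, and $\rho(P)\ge\rho(P_B)$.
\end{lemma}
\begin{proof}
The graphs agree by construction. We have $M-M_B=N-N_B\ge0$, so
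$M_B^{-1}-M^{-1}=M_B^{-1}(M-M_B)M^{-1}\ge0$.
The matrices $X_k=P_B^kA^{-1}\ge0$ satisfy $AX_k=(N_BM_B^{-1})^k\ge0$. Hence
\[
PX_k=X_k-M^{-1}AX_k\ge X_k-M_B^{-1}AX_k=X_{k+1}.
\]
Since $P\ge0$, induction gives $P^kA^{-1}\ge X_k$. The last claim follows from Gelfand's formula.
\end{proof}

Let $\Delta$ be the diagonal matrix formed by the scalar diagonal entries of $A$, and let $T=I-\Delta^{-1}A\ge0$. For a real function $f$ on the edges, let $T[f]$ be obtained from $T$ by multiplying each off-diagonal block $T_{ij}$ by $e^{f_{ij}}$. The use of such a rescaled Jacobi matrix goes back to the Stein--Rosenberg theory and to~\cite{Vord}.

\begin{lemma}\label{tilt}
For $t\ge0$, we have $\rho(T[tb])<1$ if and only if $t\kappa(P_B)<1$. If $\kappa(P_B)>0$, then $\rho(T[b/\kappa(P_B)])=1$. If $A$ is irreducible and $N_B\ne0$, then $\kappa(P_B)>0$.
\end{lemma}
\begin{proof}
If $M$ is an invertible M-matrix and $N\ge0$, then $M-N$ is an invertible M-matrix if and only if $\rho(M^{-1}N)<1$; see~\cite[Chapter~6]{BP}. Apply this to both sides of
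\[
\Delta-\Delta T[tb]=M_B-e^tN_B .
\]
It shows that $\rho(T[tb])<1$ is equivalent to $e^t\rho(P_B)<1$, which is the first claim. The second follows by continuity. Under the assumptions of the third, some cycle of nonzero scalar entries of $T$ uses a delayed block, so $\rho(T[tb])\to\infty$ as $t\to\infty$.
\end{proof}

One special case will provide extremal examples. Suppose that $A$ is scalar and that the edges of $G(A)$ form one cycle $C$, along which the entries of $T$ have product $\gamma\in(0,1)$. Then $\rho(T[tb])^{|C|}=\gamma e^{tb(C)}$, so
\begin{equation}\label{onecycle}
\kappa(P_B)=b(C)/|\log\gamma|.
\end{equation}

The next lemma is the usual shortest path potential.

\begin{lemma}\label{potential}
If $f(C)\ge0$ for every cycle of a digraph, there are numbers $h_i$ with $f_{ij}+h_i-h_j\ge0$ on every edge. They can be chosen to be integers if $f$ is integer valued.
\end{lemma}
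\begin{proof}
Let $h_j$ be the minimum of $f(W)$ over all walks ending at $j$, including the walk with no edges. The minimum exists because removing a cycle does not increase $f(W)$. Then $h_j\le h_i+f_{ij}$.
\end{proof}

We can now compare splittings by counting delayed edges on cycles. Schneider~\cite{Sch} used counts of this kind to determine the cyclicity of iteration matrices. The diagonal similarity in the proof extends the one in~\cite[Lemma~2.1]{GP}.

\begin{lemma}\label{cycles}
Let $B_0,\dots,B_q$ be sets of delayed edges, with indicators $b_0,\dots,b_q$, and let $c_1,\dots,c_q>0$.
\begin{enumerate}
\item[(a)] If $b_0(C)\le\sum_{s=1}^qc_sb_s(C)$ for every cycle of $G(A)$, then
$\kappa(P_{B_0})\le\sum_{s=1}^qc_s\kappa(P_{B_s})$.
\item[(b)] If $A$ is irreducible and $b_0(C)\le b_1(C)$ for every cycle, strictly for at least one, then $\kappa(P_{B_0})<\kappa(P_{B_1})$.
\end{enumerate}
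\end{lemma}
\begin{proof}
Suppose that $f(C)\le g(C)$ for all cycles. Lemma~\ref{potential}, applied to $g-f$, gives $T[f]\le E\,T[g]E^{-1}$ with $E=\diag(e^{h_1}I,\dots,e^{h_n}I)$. Therefore
\begin{equation}\label{mono}
\rho(T[f])\le\rho(T[g]).
\end{equation}
If $f(C)<g(C)$ for some cycle, then $T[f]\ne E\,T[g]E^{-1}$. In that case~\eqref{mono} is strict for irreducible $A$, by the Perron--Frobenius theorem.

For (a) we use Kingman's inequality~\cite{King}: for positive weights $\theta_s$ with sum one,
\[
\rho\Big(T\Big[\sum_s\theta_sf_s\Big]\Big)\le\prod_s\rho(T[f_s])^{\theta_s}.
\]
Choose $\sigma_s>\kappa(P_{B_s})$ and put $\sigma=\sum_sc_s\sigma_s$, $\theta_s=c_s\sigma_s/\sigma$ and $f_s=b_s/\sigma_s$. By Lemma~\ref{tilt} the right-hand side is less than one. By~\eqref{mono} the left-hand side is at least $\rho(T[b_0/\sigma])$. Hence $\kappa(P_{B_0})<\sigma$, and we let each $\sigma_s$ decrease to $\kappa(P_{B_s})$.

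For (b), Lemma~\ref{tilt} gives $\sigma:=\kappa(P_{B_1})>0$. The strict form of~\eqref{mono} gives $\rho(T[b_0/\sigma])<\rho(T[b_1/\sigma])=1$, so $\kappa(P_{B_0})<\sigma$.
\end{proof}

\section{Comparing splittings of bounded depth on Hessenberg matrices}

In this section $A$ is block lower Hessenberg, that is, $A_{ij}=0$ for $j>i+1$. The matrices $M_J$, $M_{GS}$ and $M_{AGS}$ are its block diagonal, block lower triangular and block upper triangular parts. The staircase matrix $M_S$ keeps the diagonal blocks, together with the blocks $A_{i,i\pm1}$ for all $i$ of one parity. Either parity may be used.

For $d\ge1$, give the index $i$ the color $c(i)=(i-1)\bmod d\in\{0,\dots,d-1\}$, and define
\begin{equation}\label{Md}
(M_d)_{ij}=\begin{cases}A_{ij}&\text{if $i=j$ or $c(j)>c(i)$},\\0&\text{otherwise},\end{cases}
\qquad P_d=M_d^{-1}(M_d-A).
\end{equation}
Colors increase along the edges of $G(M_d)$, so the depth is at most $d$. Unknowns of the same color may be coupled in $A$; they are updated simultaneously, from each other's old values. An iteration has the same arithmetic cost as a Gauss--Seidel sweep, and each round updates at most $\lceil n/d\rceil$ blocks. We have $M_1=M_J$, and $M_d=M_{AGS}$ for $d\ge n$. For $n=7$ two of the intermediate patterns are
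\[
M_2=\begin{bmatrix}
\times&\times&&&&&\\
&\times&&&&&\\
&\times&\times&\times&&&\\
&&&\times&&&\\
&\times&&\times&\times&\times&\\
&&&&&\times&\\
&\times&&\times&&\times&\times
\end{bmatrix},\qquad
M_3=\begin{bmatrix}
\times&\times&&&&&\\
&\times&\times&&&&\\
&&\times&&&&\\
&\times&\times&\times&\times&&\\
&&\times&&\times&\times&\\
&&&&&\times&\\
&\times&\times&&\times&\times&\times
\end{bmatrix}.
\]
Neither contains the other. From now on $b_d,b_{GS},b_S$ denote the indicators of the delayed edges of the corresponding splittings, and we write $\kappa_d=\kappa(P_d)$, $\kappa_S=\kappa(P_S)$, and so on.

\begin{lemma}\label{count}
Let $C$ be a cycle of $G(A)$ of length $\ell$.
\begin{enumerate}
\item[(a)] If $(M_B,N_B)$ has depth at most $d$, then $b(C)\ge\lceil\ell/d\rceil$. This part does not need the Hessenberg form.
\item[(b)] $b_d(C)=\lceil\ell/d\rceil$ and $b_{GS}(C)=\ell-1$.
\item[(c)] $b_S(C)=1$ if $\ell=2$, and $\lceil\ell/2\rceil\le b_S(C)\le\lfloor\ell/2\rfloor+1$ if $\ell\ge3$.
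\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $G(M_B)$ is acyclic, $b(C)\ge1$. Removing the delayed edges cuts $C$ into $b(C)$ paths of $G(M_B)$, each with at most $d$ vertices.

(b) Let $j$ and $i$ be the least and the greatest vertex of $C$. An edge raises the index by at most one, so the part of $C$ from $j$ to $i$ visits all intermediate vertices. As no vertex is repeated, it visits them in increasing order, and
\[
C=(j\to j+1\to\dots\to i\to j),\qquad \ell=i-j+1.
\]
GS delays exactly the $\ell-1$ upward edges. In~\eqref{Md}, an upward edge $(k,k+1)$ is delayed exactly when $c(k)=d-1$. If this happens $q$ times on $C$, then $c(j)+\ell-1=qd+c(i)$, that is,
\[
\ell=qd+\delta,\qquad \delta=c(i)-c(j)+1.
\]
If $c(j)\le c(i)$, the edge $(i,j)$ is delayed and $1\le\delta\le d$, so $b_d(C)=q+1=\lceil\ell/d\rceil$. Otherwise it is not delayed and $-d<\delta\le0$, so $b_d(C)=q=\lceil\ell/d\rceil$.

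(c) Of the two edges of a cycle of length two, $M_S$ keeps one. For $\ell\ge3$ it delays the downward edge and every second one of the $\ell-1$ upward edges.
\end{proof}

\begin{theorem}\label{main}
Let $A$ be a block lower Hessenberg invertible M-matrix, and let $p\ge1$ be such that $A_{ij}=0$ for $i-j>p$.
\begin{enumerate}
\item[(a)] For every $d\ge1$ and every regular splitting $(M,N)$ of depth at most $d$,
\[
\rho(M^{-1}N)\ge\rho(P_d).
\]
\item[(b)] $\rho(P_J)\ge\rho(P_{GS})\ge\rho(P_S)\ge\rho(P_2)\ge\dots\ge\rho(P_{p+1})=\rho(P_{AGS})$.
\item[(c)] If $A$ is irreducible and $A_{j+d,j}\neq0$ for some $j$, where $d\ge1$, then $\rho(P_d)>\rho(P_{d+1})$. In particular, if $A$ is irreducible and $p$ is its exact lower block bandwidth, the least depth of a regular splitting with $\rho(M^{-1}N)\le\rho(P_{AGS})$ is $p+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{reduce} we may assume $M=M_B$. Lemma~\ref{count} gives $b(C)\ge b_d(C)$ for every cycle, and Lemma~\ref{cycles}(a) applies.

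(b) Every cycle has length $2\le\ell\le p+1$, and $\lfloor\ell/2\rfloor+1\le\ell-1$ for $\ell\ge3$. Thus Lemma~\ref{count} gives
\[
b_1(C)\ge b_{GS}(C)\ge b_S(C)\ge b_2(C)\ge\dots\ge b_{p+1}(C)=1=b_n(C).
\]
Apply Lemma~\ref{cycles}(a) to each inequality, and in both directions to the final equality.

(c) Irreducibility forces all blocks $A_{k,k+1}$ to be nonzero. Hence the edge $(j+d,j)$ closes a cycle $C$ of length $d+1$, for which $b_d(C)=2$ and $b_{d+1}(C)=1$. The strict inequality follows from Lemma~\ref{cycles}(b). For the last statement take $d=p$ and use (a) and (b).
\end{proof}

Part (b) contains~\eqref{gp}, and the case $d=n$ of part (a) is~\cite[Theorem~4.1]{GP}. We next bound the distances between the members of the chain.

\begin{theorem}\label{gaps}
Let $A$ be a block lower Hessenberg invertible M-matrix. For $1\le d<d'$,
\begin{gather}
\kappa_{d'}\le\kappa_d\le\lceil d'/d\rceil\,\kappa_{d'},\qquad
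\kappa_2\le\kappa_S\le\tfrac32\kappa_2,\label{ratio}\\
\max\{\kappa_J/d,\ \kappa_{AGS}\}\le\kappa_d\le\frac{\kappa_J+(d-1)\kappa_{AGS}}{d}.\label{tradeoff}
\end{gather}
Each of these inequalities is an equality, with both sides positive, for some scalar lower Hessenberg invertible M-matrix.
\end{theorem}
\begin{proof}
By Lemmas~\ref{cycles}(a) and~\ref{count}, the inequalities in~\eqref{ratio} follow from
\[
\lceil\ell/d'\rceil\le\lceil\ell/d\rceil\le\lceil d'/d\rceil\lceil\ell/d'\rceil
\qquad\text{and}\qquad
\lfloor\ell/2\rfloor+1\le\tfrac32\lceil\ell/2\rceil\quad(\ell\ge3).
\]
They imply the lower bound in~\eqref{tradeoff}. The upper bound follows in the same way from $\lceil\ell/d\rceil\le(\ell+d-1)/d$.

For equality we use~\eqref{onecycle} with a cycle $j\to\dots\to j+\ell-1\to j$. The length $\ell=2$ attains both lower bounds in~\eqref{ratio}, and $\ell=d'$ attains the first upper bound. The second is attained by $\ell=4$, with the parity of $j$ chosen so that $M_S$ delays $(j,j+1)$. In~\eqref{tradeoff}, take $\ell=2d$ for the lower bound and $\ell=d+1$ for the upper bound.
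\end{proof}

In particular $\kappa_{GS}\le\kappa_1\le2\kappa_2\le2\kappa_S$, so the first inequality of~\eqref{gp} has the converse $\rho(P_S)\ge\rho(P_{GS})^2$. No such bound holds for the second one, because $\kappa_S\ge(n/2)\kappa_{AGS}$ on a cycle of length $n$. This is consistent with the experiments of~\cite{GP}, where the staircase radius is usually closer to that of GS than to that of AGS.

For a splitting of depth $d$, the product $d\,\kappa(P)$ measures the total number of parallel rounds. It can be nearly minimized together with $\kappa(P)$.

\begin{corollary}\label{both}
Let $A$ be as in Theorem~\ref{gaps}, with $\kappa_{AGS}>0$. Every regular splitting of finite depth $d'$ has $\kappa(P)\ge\kappa_{AGS}$ and $d'\kappa(P)\ge\kappa_J$. For $d=\lceil\kappa_J/\kappa_{AGS}\rceil$,
\[
\kappa_d<2\kappa_{AGS}\qquad\text{and}\qquad d\,\kappa_d<2\kappa_J.
\]
\end{corollary}
\begin{proof}
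The lower bounds follow from Theorem~\ref{main}(a) and~\eqref{tradeoff}. For the upper bounds, insert $(d-1)\kappa_{AGS}<\kappa_J\le d\,\kappa_{AGS}$ into~\eqref{tradeoff}.
\end{proof}

\begin{remark}
Upper Hessenberg matrices are handled by reversing the indices. If $A$ is an irreducible singular lower Hessenberg M-matrix, deleting its last row and column leaves an invertible lower Hessenberg M-matrix. Our results therefore apply to the reduced system used in~\cite[Section~5]{GP}.
\end{remark}

\section{Sparsity patterns with optimal splittings of every depth}

We now ask how far Theorem~\ref{main}(a) extends beyond scalar Hessenberg matrices. Let $G$ be a digraph without loops on $\{1,\dots,n\}$. Call a set $B$ of its edges \emph{$d$-optimal} if, for every scalar invertible M-matrix $A$ with $G(A)=G$, the splitting $(M_B,N_B)$ has depth at most $d$ and minimizes the spectral radius among the regular splittings of depth at most $d$.

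\begin{lemma}\label{dopt}
A set $B$ is $d$-optimal if and only if every walk in $G-B$ has at most $d$ vertices and $b(C)=\lceil|C|/d\rceil$ for every cycle $C$ of $G$.
\end{lemma}
\begin{proof}
Sufficiency follows as in Theorem~\ref{main}(a). For necessity, fix a cycle $C$. Let $B'$ consist of all edges outside $C$ and of $\lceil|C|/d\rceil$ edges that cut $C$ into paths with at most $d$ vertices. The corresponding splitting has depth at most $d$.

Take $A=I-T$, where $T$ has entries $1/2$ on $C$ and $\varepsilon$ on the other edges of $G$. For small $\varepsilon>0$ this is an invertible M-matrix, so $\rho(P_B)\le\rho(P_{B'})$. By continuity the inequality also holds at $\varepsilon=0$, where~\eqref{onecycle} turns it into $b(C)\le\lceil|C|/d\rceil$. Lemma~\ref{count}(a) gives the opposite inequality.
\end{proof}

For $d\ge n$ the condition says that $B$ meets every cycle exactly once. The digraphs with such a set are called weightable, and their structure was determined by Berger, Carter and Seymour~\cite{BCS}. Asking for an optimal set for every $d$ leads back to the Hessenberg form.

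\begin{theorem}\label{converse}
For a strongly connected digraph $G$ without loops on $n\ge2$ vertices, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ has a $d$-optimal set for every $d\ge1$.
\item[(b)] There are integers $h_1,\dots,h_n$ such that every cycle has exactly one edge $(i,j)$ with $h_j\ne h_i+1$.
\end{enumerate}
In this case the colors $c(i)=h_i\bmod d$ in~\eqref{Md} give a $d$-optimal set, and grouping the indices by increasing $h$ puts every matrix with graph $G$ in block lower Hessenberg form.
\end{theorem}
\begin{proof}
Assume (b). Along a cycle of length $\ell$, the function $h$ takes $\ell$ consecutive values in increasing order and then returns to the first one. The count in Lemma~\ref{count}(b) therefore applies to the colors $h_i\bmod d$, and Lemma~\ref{dopt} gives (a). Since every edge lies on a cycle, every edge satisfies $h_j\le h_i+1$. This is the block Hessenberg form.

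Assume (a), and let $g_d$ be the indicator of a $d$-optimal set, so that $g_d(C)=\lceil|C|/d\rceil$. The matrix $(\lceil\ell/d\rceil)_{\ell,d=1}^n$ has determinant $\pm1$. Indeed, its last column consists of ones. Subtracting it from column $d<n$ leaves $\lfloor(\ell-1)/d\rfloor$, which is zero for $\ell\le d$ and one for $\ell=d+1$. Moving the last column to the front then gives a unit lower triangular matrix.

Consequently, for each $\ell\in\{2,\dots,n\}$ there is an integer combination $f_\ell$ of $g_1,\dots,g_n$ such that
\[
f_\ell(C)=\begin{cases}1&\text{if }|C|=\ell,\\0&\text{otherwise.}\end{cases}
\]
Adding potential differences does not change these sums. By Lemma~\ref{potential} we may thus assume that $f_\ell$ takes nonnegative integer values. The function $\sum_\ell f_\ell$ has sum one on every cycle, so it is nonzero on exactly one edge of each cycle.

Put $g=1-\sum_\ell\ell f_\ell$. Each cycle has exactly one edge with $g\ne1$, and $g(C)=0$. Lemma~\ref{potential} gives integers $h_i$ with $g_{ij}+h_i-h_j\ge0$. These quantities have sum zero on every cycle, and every edge lies on a cycle, so they all vanish. Thus $h_j-h_i=g_{ij}$, which proves (b).
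\end{proof}

\begin{remark}
Condition (b) holds when the vertices form a rooted tree and each edge leads to a child or to an ancestor. One takes for $h_i$ the distance from the root.
\end{remark}

\section{A combinatorial argument for finitely many iterations}

The walk expansion of~\cite[Section~6]{GP}, combined with Lemma~\ref{count}, gives a version of Theorem~\ref{main}(a) that is not asymptotic.

\begin{theorem}\label{finite}
Let $A$ be a block lower Hessenberg invertible M-matrix with $n\times n$ blocks, and let $P$ be the iteration matrix of a regular splitting of depth at most $d$. Then
\[
0\le P_d^{\,k+n-1}A^{-1}\le P^kA^{-1}\qquad\text{for all }k\ge0.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{reduce} we may assume $P=P_B$. Write $T=F+R$ with $R=\Delta^{-1}N_B$. Then
\[
P_B^kA^{-1}\Delta=\big((I-F)^{-1}R\big)^k(I-T)^{-1}.
\]
Give each walk on the scalar indices the product of its entries of $T$ as weight. Expanding the inverses in Neumann series, we see that each entry of the right-hand side is the total weight of the walks with the given endpoints and at least $k$ delayed steps. The same description holds for $P_d$.

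A walk of positive weight projects to a walk $W$ in $G(A)$, once the steps inside a block are dropped. The edges of $W$ decompose into cycles and one path with at most $n-1$ edges. Lemma~\ref{count} gives $b_d(W)\le b(W)+n-1$. Hence every walk counted in $P_d^{k+n-1}A^{-1}\Delta$ is also counted in $P_B^kA^{-1}\Delta$.
\end{proof}

The error $x-x^{(k)}$ of~\eqref{iter} equals $P^kA^{-1}(y-Ax^{(0)})$. So, from any starting vector with nonnegative residual, $P_d$ is in every component at most $n-1$ iterations behind any regular splitting of depth at most $d$.

\section{Comparing nonstationary iterations with AGS}

In this section $A$ is scalar. Let $\mathcal P(A)$ be the set of matrices
\[
P=\sum_sE_sM_s^{-1}N_s,
\]
where the $(M_s,N_s)$ are finitely many regular splittings of finite depth and the $E_s$ are nonnegative diagonal matrices with sum $I$. These are multisplittings in the sense of O'Leary and White~\cite{OW}. Products of members of $\mathcal P(A)$ include symmetric Gauss--Seidel, underrelaxed sweeps, and sweeps whose order is chosen anew at each step.

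The comparison rests on a bound for the number of downward steps that a Hessenberg Markov chain makes before it revisits a state. Let $(X_t)$ be a Markov chain on $\{1,\dots,n\}$, $n\ge2$, whose transition matrix $Q$ is lower Hessenberg, with zero diagonal and $Q_{i,i+1}>0$ for $i<n$. Let $D_t$ be the number of downward steps up to time $t$, and define the nondecreasing function
\[
H(i)=-\sum_{j<i}\log Q_{j,j+1}.
\]
We allow stopping times to use independent coin tosses. A stopping time $\tau$ is \emph{admissible} if $X_0,\dots,X_{\tau-1}$ are almost surely distinct; in particular $\tau\le n$.

\begin{lemma}\label{stop}
For every starting state $a$ and every admissible $\tau$, the random variable
$Z=D_\tau+\frac23\big(H(X_\tau)-H(a)\big)$ satisfies $\mathbb E_aZ\le15/8$.
\end{lemma}
\begin{proof}
Put $\mu=2/3$ and $\nu=3/5$. For $a<c\le n$, let $V(a,c)$ be the supremum of
\[
\mathbb E_a\big[D_\tau+\mu(H(X_\tau)-H(c))\big]
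\]
over the admissible $\tau$ that do not exceed the hitting time of $c$. We prove the lemma together with the bound $V(a,c)\le\nu$, by induction on $a$.

Let the first downward step lead from $X_{\sigma-1}=K$ to $X_\sigma=a'$. Before it, the chain visits $a,a+1,\dots,K$. We have $\mathbb P_a(K\ge j)=e^{-(H(j)-H(a))}$ for $a\le j\le n$. Thus $K$ has the law of
\begin{equation}\label{law}
\max\{j:H(j)-H(a)\le Y\},
\end{equation}
where $Y$ is exponentially distributed with mean one. Let $\mathcal F_\sigma$ be the history up to time $\sigma$, including the coin tosses. We claim that every admissible $\tau$ satisfies
\begin{equation}\label{cond}
\mathbb E_a[Z\mid\mathcal F_\sigma]\le1+\max\{\mu(H(K)-H(a)),\,\nu\}.
\end{equation}
On the event $\tau\le\sigma$ this holds because $D_\tau\le1$ and $X_\tau\le K$. On the event $\tau>\sigma$, admissibility forces $a'<a$; in particular this event is impossible for $a=1$. The remaining time $\tau-\sigma$ is admissible for the chain restarted at $a'$, and it does not exceed the hitting time of the already visited state $a$. By the strong Markov property and the induction hypothesis, the conditional expectation is at most $1+V(a',a)\le1+\nu$. This proves~\eqref{cond}.

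Taking expectations and using~\eqref{law}, we obtain
\[
\mathbb E_aZ\le1+\mathbb E\max\{\mu Y,\nu\}=1+\nu+\mu e^{-\nu/\mu}
=\frac85+\frac23e^{-9/10}<\frac{15}8,
\]
where we used $2.45<e^{9/10}<2.5$.

It remains to bound $V(a,c)$. Suppose that $\tau$ does not exceed the hitting time of $c$, and put $x=H(c)-H(a)\ge0$. If $K\ge c$, then $D_\tau=0$ and $X_\tau\le c$, so $Z-\mu x\le0$. In~\eqref{law}, the event $K<c$ corresponds to $Y<x$. Hence~\eqref{cond} gives
\[
V(a,c)\le\Phi(x):=\int_0^x\big(1-\mu x+\max\{\mu s,\nu\}\big)e^{-s}\,ds.
\]
The derivative
\[
\Phi'(x)=e^{-x}\big(1+\mu+\max\{0,\nu-\mu x\}\big)-\mu
\]
is decreasing. It vanishes at $x_*=\log(5/2)$, because $x_*>9/10=\nu/\mu$. For $0\le s\le x_*$ we have $\max\{\mu s,\nu\}\le\mu x_*$, and therefore
\[
\Phi(x)\le\Phi(x_*)\le\int_0^{x_*}e^{-s}\,ds=\frac35=\nu.\qedhere
\]
\end{proof}

\begin{theorem}\label{nonstat}
Let $A$ be a scalar lower Hessenberg invertible M-matrix, and let $r=\rho(P_{AGS})$. There is a nonzero vector $w\ge0$ such that $Pw\ge r^{15/8}w$ for all $P\in\mathcal P(A)$. Consequently, for all $k\ge1$ and all $P^{(1)},\dots,P^{(k)}\in\mathcal P(A)$,
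\[
\rho\big(P^{(k)}\cdots P^{(1)}\big)^{1/k}\ge\rho(P_{AGS})^{15/8}.
\]
\end{theorem}
\begin{proof}
The first claim gives $P^{(k)}\cdots P^{(1)}w\ge r^{15k/8}w$, which implies the second because the product is nonnegative. The inequality $Pw\ge r^{15/8}w$ is preserved by convex combinations taken row by row. It therefore suffices to find one $w$ that works for every regular splitting $(M,N)$ of finite depth. We may assume $r>0$.

Let $\Delta_M$ be the diagonal part of $M$, and put $F=I-\Delta_M^{-1}M$ and $R=\Delta_M^{-1}N$. Both are nonnegative, $F$ is nilpotent, and
\begin{equation}\label{FR}
P=\sum_{t\ge0}F^tR,\qquad R_{ii}=1-\theta_i,\qquad F_{ij}+R_{ij}=\theta_iT_{ij}\quad(i\ne j),
\end{equation}
where $\theta_i=A_{ii}/M_{ii}\in(0,1]$.

Suppose first that $A$ is irreducible. Let $L$ and $U$ be the strictly lower and upper triangular parts of $T$. By Lemma~\ref{tilt}, $U+L/r$ has spectral radius one. Let $u>0$ be its Perron vector, and put
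\[
Q_{ij}=(U+L/r)_{ij}\,u_j/u_i.
\]
This is a stochastic matrix of the kind considered in Lemma~\ref{stop}. Define $w_i=u_i\,r^{2H(i)/3}$, which does not depend on the splitting.

Stop the chain by the following rule. At a state $i$, stop with probability $1-\theta_i$. Otherwise make a step, say to $j$, and stop on arrival with probability $R_{ij}/(\theta_iT_{ij})$. If the chain has not stopped, repeat the rule at $j$. Every step except possibly the last is an edge of the acyclic graph $G(M)$, so the resulting time $\tau$ is admissible.

We have $T_{ij}=u_iQ_{ij}/u_j$ for an upward step and $T_{ij}=r\,u_iQ_{ij}/u_j$ for a downward one. Expanding~\eqref{FR} over walks therefore gives
\[
(Pw)_a=u_a\,\mathbb E_a\big[r^{D_\tau+2H(X_\tau)/3}\big]=w_a\,\mathbb E_a[r^Z].
\]
By Jensen's inequality, Lemma~\ref{stop} and $r<1$, we have $\mathbb E_a[r^Z]\ge r^{\mathbb E_aZ}\ge r^{15/8}$.

If $A$ is reducible, choose an irreducible principal submatrix of $U+L/r$ with spectral radius one. The corresponding principal submatrix $A'$ of $A$ is an irreducible lower Hessenberg invertible M-matrix, and its AGS radius is $r$ by Lemma~\ref{tilt}. The splitting $(M,N)$ restricts to a regular splitting of $A'$ of finite depth. By~\eqref{FR}, the corresponding principal submatrix of $P$ is elementwise at least the iteration matrix of this restriction. So the vector constructed for $A'$, extended by zeros, has the required property.
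\end{proof}

The vector $w$ is common to all of $\mathcal P(A)$. Hence, for a positive initial error, the error after $k$ steps is at least a fixed positive multiple of $r^{15k/8}w$, even if the splittings are chosen randomly or in response to the iterates.

\section{Examples}

We give three examples that show the limits of Theorem~\ref{nonstat}. The first shows that its exponent cannot be replaced by $1$, even for ordinary sweeps.

\begin{proposition}\label{periodic}
There are a scalar irreducible lower Hessenberg invertible M-matrix and Gauss--Seidel sweeps $P^{(1)},\dots,P^{(m)}$, each in an order that is a cyclic shift of $n,n-1,\dots,1$, such that
$\rho(P^{(m)}\cdots P^{(1)})<\rho(P_{AGS})^m$.
\end{proposition}
\begin{proof}
Let $n=2m$ with $m\ge3$, let $0<\varepsilon<1$, and let $A=I-T$, where the nonzero entries of $T$ are
\[
T_{2i-1,2i}=1,\qquad T_{2i,2i-1}=\tfrac47(1-\varepsilon),\qquad T_{2i,2i+1}=\tfrac37\qquad(1\le i\le m),
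\]
and the index $2m+1$ means $1$. The matrix $T$ is irreducible, lower Hessenberg and substochastic, with some row sums less than one. Thus $A$ is an invertible M-matrix.

Our sweeps update $x_{2i}$ immediately before $x_{2i-1}$. Old values of even components are then never used, so the nonzero eigenvalues are determined by the action on the odd components of the error. Number these in reverse order as $z_1,\dots,z_m$. The update of a pair becomes $z_j\leftarrow\frac47(1-\varepsilon)z_j+\frac37z_{j-1}$, with indices modulo $m$.

Let each sweep start $s$ pairs later than the previous one, where $s\in\{0,2\}$. If we relabel the pairs so that the current sweep starts at $1$, every sweep acts as the same map $z'=R_{s,\varepsilon}z$, defined by
\[
z'_0=z_{m+s},\qquad z'_j=\tfrac47(1-\varepsilon)z_{j+s}+\tfrac37z'_{j-1}\quad(1\le j\le m).
\]
Here the indices of $z$ are taken modulo $m$, and $z_0'$ is an auxiliary value. We have $\rho(R_{0,\varepsilon})=\rho(P_{AGS})$. For $s=2$ the labels return to their original positions after $m$ sweeps, whose product thus has spectral radius $\rho(R_{2,\varepsilon})^m$.

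The matrix $R_{s,0}$ is stochastic. It is irreducible, because its entries in the positions $(j,j+s-1)$, modulo $m$, are positive. With $v_j=(3/7)^j$ we have $R_{s,\varepsilon}\mathbf 1=\mathbf 1-\varepsilon(\mathbf 1-v)$. First-order perturbation of the simple Perron root gives, for fixed $m$,
\begin{equation}\label{pert}
\rho(R_{s,\varepsilon})=1-\varepsilon(1-\beta_s)+O(\varepsilon^2),\qquad\beta_s=\pi_s^Tv,
\end{equation}
where $\pi_s$ is the stationary distribution of $R_{s,0}$.

Any solution $(h,\beta)$ of $h+\beta\mathbf 1=R_{s,0}h+v$ has $\beta=\beta_s$, as one sees by multiplying by $\pi_s^T$. The right-hand side of this equation satisfies the recursion for $z'$ with $z=h$ and $\varepsilon=0$, except that its starting value is increased by one. It is therefore enough to find $\beta$ and $h_0,\dots,h_{m+s}$ with
\begin{gather}
7h_j+4\beta=4h_{j+s}+3h_{j-1}\quad(1\le j\le m),\label{rec}\\
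h_0+\beta=h_{m+s}+1,\qquad h_{m+i}=h_i\quad(1\le i\le s).\label{bc}
\end{gather}
For $s=0$, take $h_j=-\frac43\beta j$. This gives $\beta_0=3/(4m+3)$.

For $s=2$ we have $4\xi^3-7\xi+3=(\xi-1)(2\xi-1)(2\xi+3)$, so~\eqref{rec} is satisfied by
\[
h_j=\tfrac45\beta j+\alpha\,2^{-j}+\alpha'(-\tfrac32)^{j-m-1}.
\]
The conditions~\eqref{bc} read $h_0+\beta=h_2+1$, $h_{m+1}=h_1$ and $h_{m+2}=h_2$. They form a linear system in $\alpha$, $\alpha'$ and $\delta=m\beta$, whose coefficients converge as $m\to\infty$ to those of
\[
\tfrac34\alpha=1,\qquad \tfrac45\delta+\alpha'=\tfrac12\alpha,\qquad \tfrac45\delta-\tfrac32\alpha'=\tfrac14\alpha.
\]
The limit system is nonsingular, with solution $\alpha=4/3$, $\alpha'=2/15$, $\delta=2/3$. Hence $m\beta_2\to2/3$, whereas $m\beta_0\to3/4$. Fix $m$ so large that $\beta_2<\beta_0$. Then~\eqref{pert} gives $\rho(R_{2,\varepsilon})<\rho(R_{0,\varepsilon})$ for small $\varepsilon>0$.
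\end{proof}

With multisplittings the gain can be much larger.

\begin{proposition}\label{threehalves}
The exponent $15/8$ in Theorem~\ref{nonstat} cannot be replaced by a number less than $3/2$.
\end{proposition}
\begin{proof}
Let $A=\tridiag(-t,1,-t)$ with $0<t<1/2$. As is well known, $\rho(P_{AGS})=\rho(P_J)^2=4t^2\cos^2(\pi/(n+1))$. For $1\le s\le n$, let $M_s$ keep the diagonal and the edges that point away from $s$, and let $E_s$ select row $s$. Row $s$ of $P=\sum_sE_sM_s^{-1}N_s$ collects the walks that make $k\ge1$ steps away from $s$ and then one step back. Hence
\[
\rho(P)\le\|P\|_\infty\le2\sum_{k\ge1}t^{k+1}=\frac{2t^2}{1-t}.
\]
If the theorem holds with exponent $\eta$, letting $n\to\infty$ gives $2t^2/(1-t)\ge(4t^2)^\eta$ for all $0<t<1/2$. At $t=1/2$ both sides equal one, and their derivatives are $6$ and $4\eta$. Thus $4\eta\ge6$.
\end{proof}

\begin{remark}
Theorem~\ref{nonstat} has no block version with an exponent independent of $n$. Take a block tridiagonal $A=I-T$ in which the nonzero scalar entries of $T$ form a single cycle, with product $\gamma\in(0,1)$, through the blocks $1,2,\dots,n,n-1,\dots,2$. Block AGS delays $n-1$ of these entries, so $\rho(P_{AGS})=\gamma^{1/(n-1)}$. Every walk counted in $P_{AGS}P_{GS}$ ends with the step from block $1$ to block $2$. This product therefore has one nonzero column, whose diagonal entry is $\gamma$. So $\rho(P_{AGS}P_{GS})=\rho(P_{AGS})^{n-1}$.
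\end{remark}

\section{Conclusions}

For invertible M-matrices in block lower Hessenberg form, the cyclic $d$-color splitting is optimal among the regular splittings of depth at most $d$. This determines the trade-off between rounds of substitution and spectral radius, from the Jacobi method at $d=1$ to the AGS rate at $d=p+1$. For irreducible scalar sparsity patterns, a block Hessenberg form is also necessary for optimal patterns of every depth to exist.

For nonstationary multisplittings of scalar Hessenberg matrices, the largest possible gain over AGS lies between $3/2$ and $15/8$. Its exact value is open, as is the value for ordinary sweeps, which we have shown to exceed one. Overrelaxation does not give regular splittings and is not covered by our results.

\end{document}
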